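# A Short Proof of Consensus in Distributed Bayesian Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A group of sensors, none of them isolated, runs belief propagation over a directed network in order to choose among finitely many hypotheses. Alanyali, Venkatesh, Savas and Aeron proved that if the non-backtracking matrix of the network is primitive, then every sensor asymptotically discards each hypothesis that fails to maximize a certain weighted product of the local potentials. Their proof rests on the Perron–Frobenius limit theorem for matrix powers.**

**This note proves the same theorem from one elementary inequality. The only spectral information used is the positive left eigenvector that defines the weights in the statement. For positive potentials, the inequality also gives an explicit round after which the odds against a losing hypothesis increase at every sensor.**

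## I. Introduction

In a network with cycles, belief propagation [11] counts each observation many times, and some observations more often than others. Alanyali, Venkatesh, Savas and Aeron [1] determined the effect of this overcounting on hypothesis testing. They observed that the logarithms of the messages obey a linear recursion, whose matrix $A$ depends only on the network. Their main result [1, Theorem 4.1] states that, for primitive $A$, the beliefs concentrate on the maximizers of a weighted posterior. The weights are read off a left eigenvector of $A$. Later work has treated lossy and rate-limited links [12], and has recovered the unweighted posterior by average consensus [10] or, on trees and regular graphs, by reweighted message passing [8].

The proof in [1] quotes the convergence of $\rho(A)^{-k}A^k$ to a rank-one matrix [6, Theorem 8.5.1], where $\rho(A)$ is the spectral radius. It transfers this limit to weighted averages of the powers and then carries an error term through the formula for the beliefs. The difficulty lies in the quoted theorem, to which there are two standard routes; see [6], [9], [13] for background. The spectral route shows that $\rho(A)$ is a simple and strictly dominant eigenvalue, and then bounds the powers of the complementary part of $A$. The route of Markov and Doeblin [3], [13] is the most elementary that we know. It rescales $A$ to a stochastic matrix by one eigenvector, proves a contraction estimate for a positive power, extends the estimate to all powers, and identifies the limit through the other eigenvector.

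The proof given here dispenses with the matrix limit. It is enough that the increments of the message log-ratios be positive on all links in a single round. Until that happens, one row of a positive power of $A$ can be deleted at each step. This makes the positive part of the increments grow more slowly than their signed total, which cannot go on for long. The argument involves no right eigenvector, no other eigenvalue, no averaging and no error term.

The ingredients have classical relatives. Eventual positivity of $A^kb$, for primitive $A$ and a vector $b$ that pairs positively with the left eigenvector, is a known consequence of the limit theorem and is used in symbolic dynamics [7, Chapter 7]. Cancellation between positive and negative parts is the mechanism of Doeblin's contraction, and our inequality may be viewed as a one-sided variant of it. It is also standard that lowering entries of an irreducible nonnegative matrix lowers its spectral radius [13, Chapter 1]; see [2] for a recent use of this principle for operators. What this note contributes is the direct row-deletion argument and the resulting proof of the consensus theorem.

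Section II fixes the model and Section III the algorithm. Section IV contains the theorem, its proof and a finite-time estimate.

## II. Setup

The model is that of [1]. Let $\mathcal H$ be a finite set of hypotheses with prior $\pi_o$, and let $V$ be a finite set of sensors. Sensor $v$ observes a value $x_v$, which has density $f_h^v$ under hypothesis $h$. Its *potential* is

$$\phi_v(h)=\pi_o(h)^{1/|V|}f_h^v(x_v)\ge 0,\qquad h\in\mathcal H .$$

For conditionally independent observations the posterior is proportional to $\prod_v\phi_v(h)$, so the maximizers of this product are the MAP estimates. In what follows the potentials may be arbitrary nonnegative numbers.

The sensors communicate over a directed graph $G=(V,E)$, in which a link $e$ runs from its source $s(e)$ to its destination $d(e)$. Throughout, **no sensor is isolated**: each one is an endpoint of some link. This convention is implicit in [1]. An isolated sensor never changes its belief and has no effect on the others.

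Inequalities between vectors or matrices are entrywise, and a strict inequality is strict in every entry. A vector $w$ is *positive* if $w>0$. Its positive part $w^+$ has entries $\max\{w(e),0\}$.

## III. Belief Propagation

In each round, the source of a link multiplies its own potential by the messages it has just received, leaving out any that came from the destination of that link. Thus

$$m_0^e(h)=1,\qquad m_k^e(h)=\phi_{s(e)}(h)\prod_{\substack{e':\ d(e')=s(e)\\ s(e')\ne d(e)}} m_{k-1}^{e'}(h),\quad k\ge1. \tag{1}$$

The belief of sensor $v$ after round $k$ is the probability distribution on $\mathcal H$ given by

$$\hat\pi_k^v(h)\ \propto\ \phi_v(h)\prod_{e:\ d(e)=v}m_k^e(h). \tag{2}$$

## IV. Main Result

The non-backtracking matrix $A=[a_{e,e'}]_{E\times E}$ records which messages enter the product in (1):

$$a_{e,e'}=\mathbf 1\{d(e')=s(e),\ s(e')\neq d(e)\}.$$

Suppose that $A$ is primitive, that is, $A^p>0$ for some integer $p\ge1$. Then $A$ has no zero row or column. Hence for each link $e$ some link enters $s(e)$ and some link leaves $d(e)$, so every sensor has both an incoming and an outgoing link.

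As in [1], the statement is formulated in terms of a positive left eigenvector for $\rho=\rho(A)$, which we write as a row:

$$l>0,\qquad lA=\rho\, l. \tag{3}$$

The proof uses nothing about $l$ and $\rho$ beyond (3). Define the weight of a sensor and the score of a hypothesis by

$$o(v)=\sum_{e:\ s(e)=v}l_e>0,\qquad \Phi(h)=\prod_{v\in V}\phi_v(h)^{o(v)} .$$

Rescaling $l$ does not change the order of the scores.

**Theorem 4.1** ([1, Theorem 4.1]): *Let $G$ have no isolated sensor and let $A$ be primitive. If $\Phi(h)<\max_{h'}\Phi(h')$, then*

$$\lim_{k\to\infty}\hat\pi_k^v(h)=0\qquad\text{for every } v\in V .$$

**Proof.** Let $h^*$ maximize $\Phi$, and suppose first that all potentials at $h$ and $h^*$ are positive. Put

$$b(e)=\log\frac{\phi_{s(e)}(h^*)}{\phi_{s(e)}(h)},\qquad L_k^v=\log\frac{\hat\pi_k^v(h^*)}{\hat\pi_k^v(h)} .$$

The assumption says that $lb=\log(\Phi(h^*)/\Phi(h))>0$, and it suffices to show that $L_k^v\to\infty$. By (1), the log-ratios $y_k(e)=\log(m_k^e(h^*)/m_k^e(h))$ satisfy $y_0=0$ and $y_{k+1}=b+Ay_k$. Hence $y_{k+1}-y_k=A^kb$, and (2) gives

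$$L_{k+1}^v-L_k^v=\sum_{e:\ d(e)=v}(A^kb)(e). \tag{4}$$

*It is enough to find one $K$ with $A^Kb>0$.* Indeed, each entry of $A^{k+1}b$ is a nonempty sum of entries of $A^kb$. So if all entries of $A^Kb$ are at least $c>0$, the same holds for every later power, and by (4) each $L_k^v$ then gains at least $c$ per round.

Let $B=A^p>0$, and let $B_e$ be $B$ with row $e$ replaced by zeros. Then $lB_e<lB=\rho^p l$. Since $E$ is finite, there is a number $0<\theta<\rho^p$ such that $lB_e\le\theta l$ for all $e$. If a vector $w$ satisfies $(Bw)(e)\le0$, then $(Bw)^+=(B_ew)^+\le B_ew^+$. Multiplying by $l$, we obtain

$$l(Bw)^+\le\theta\, l w^+\qquad\text{whenever $Bw$ is not positive.} \tag{5}$$

Consequently, if none of $Bb,\dots,B^nb$ is positive, then

$$\rho^{pn}\,lb\;=\;lB^nb\;\le\; l(B^nb)^+\;\le\;\theta^n\,lb^+ . \tag{6}$$

This fails for large $n$, because $lb>0$ and $\theta<\rho^p$. The required $K$ therefore exists.

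Finally, allow zero potentials. Since $\Phi(h^*)>0$, every $\phi_v(h^*)$ is positive, so the beliefs are well defined. Replace any zeros among the $\phi_v(h)$ by a positive number small enough to keep $\Phi(h)<\Phi(h^*)$. By (1) and (2) this can only increase the ratio $\hat\pi_k^v(h)/\hat\pi_k^v(h^*)$, and the increased ratio tends to zero by the case just proved. □

If $\Phi$ has a unique maximizer, the theorem says that all beliefs converge to the point mass there. If in addition the weights $o(v)$ are equal, that hypothesis is the MAP estimate, as noted in [1].

The limit theorem used in [1] also identifies the leading asymptotic term of $L_k^v$. That term is not part of Theorem 4.1, and the proof above does not compute it. Inequality (6) does, however, give explicit bounds.

**Corollary 4.1:** *Under the assumptions of Theorem 4.1, let all potentials be positive, and keep the notation of the proof. Scale $l$ so that $\max_e l_e=1$, and set*

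$$\lambda=\min_e l_e,\qquad K=p\left(1+\left\lfloor\frac{\rho^p}{\lambda}\log\frac{lb^+}{lb}\right\rfloor\right).$$

*Then $\rho>1$, the sequence $(L_k^v:k\ge K)$ is strictly increasing for every sensor $v$, and*

$$\hat\pi_k^v(h)\le\exp\left(-L_K^v-\rho^{\,k-p-1}\,lb\right),\qquad k>K+p .$$

**Proof.** The entries of $B$ are positive integers, and $|E|\ge2$ because $A$ is primitive with zero diagonal. Hence $\rho^pl_{e'}\ge\sum_el_e>l_{e'}$, which gives $\rho>1$. Moreover,

$$(lB_e)(e')\le\rho^pl_{e'}-l_e\le(\rho^p-\lambda)\,l_{e'},$$

so we may take $\theta=\rho^p-\lambda$. For $n=K/p$ we have

$$(\theta/\rho^p)^n\le\exp(-n\lambda/\rho^p)<lb/lb^+,$$

so (6) fails. Thus $A^jb>0$ for all $j\ge K$, and (4) gives the monotonicity. For $j\ge K+p$, the vector $A^{j-p}b$ is positive and each row of $B$ dominates $l$, so

$$(A^jb)(e)\ge lA^{j-p}b=\rho^{\,j-p}\,lb .$$

Taking $j=k-1$ in (4) yields $L_k^v\ge L_K^v+\rho^{\,k-p-1}lb$. The bound follows from $\hat\pi_k^v(h)\le\exp(-L_k^v)$. □

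Primitivity enters (5) through the positivity of the deleted row. The next example shows that irreducibility would not be enough for the theorem.

**Example 4.1:** (Bipartite network) Let $V=U\cup W$ consist of two disjoint sets of three sensors, with links in both directions between each sensor of $U$ and each sensor of $W$. The non-backtracking matrix of a connected graph that has minimum degree at least two and is not a cycle is irreducible [4, Proposition 2.3], so $A$ is irreducible. All its row and column sums equal $2$, so (3) holds with $\rho=2$ and $l=(1,\dots,1)$.

Take $\mathcal H=\{h,h^*\}$, with $\log(\phi_v(h^*)/\phi_v(h))$ equal to $3$ on $U$ and to $-2$ on $W$. Then $lb=9$, so $\Phi(h)<\Phi(h^*)$. On a link from $U$ to $W$, the entry of $A^kb$ is $3\cdot2^k$ for even $k$ and $-2\cdot 2^k$ for odd $k$. For $v\in W$, equality (4) gives

$$L_{2n}^v=-2-3\sum_{j=0}^{n-1}4^j=-1-4^n .$$

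Hence $\hat\pi_{2n}^v(h)\to1$, although $h$ has the lower score. The failure reflects the period two of non-backtracking walks on this graph [5]. □

## V. Conclusion

For a network with a primitive non-backtracking matrix and no isolated sensor, the consensus theorem of [1] follows from a comparison of two growth rates. Over each block of $p$ rounds, the weighted total of the message increments is multiplied by exactly $\rho^p$. As long as some increment remains nonpositive, the weighted total of their positive parts is multiplied by at most $\theta<\rho^p$. The second total cannot fall below the first, so all increments eventually become positive. From then on the odds against the losing hypothesis grow without bound at every sensor.
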